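\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{{\oplus}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\res}{res}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Finite length of the multi-marginal Sinkhorn algorithm and Lipschitz stability of transport plans, for bounded costs and regular convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

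\begin{abstract}
We study Optimal Transport with $N\ge2$ marginals on Polish spaces, a bounded Borel cost, and a $C^2$ penalty $\Phi$ with $\Phi''>0$ whose conjugate has a locally Lipschitz derivative. This includes the quadratic penalty and the Tsallis penalties with $1<p\le2$, for which plans can be sparse and potentials need not be unique. We prove that the generalized Sinkhorn iterates have finite length in the uniform norm, and that the total variation errors of the corresponding plans are summable. We also prove that the optimal plan is a Lipschitz function of the marginals in total variation. All constants depend only on $N$, $\Phi$ and a bound $L$ for $\osc(c)/\ep$, so they are the same for every mesh and for the continuous problem. For the quadratic penalty the results are sharp. The error can decay as slowly as any nonincreasing summable sequence. The best Lipschitz constant is $\Theta(L)$ for two marginals, whereas for each fixed $N\ge3$ both this constant and the worst total error of the algorithm are $\exp(\Theta(L))$.
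\end{abstract}

\section{Introduction}

Many learning tasks require coupling several probability distributions, for instance to match them or to compute a barycenter. In practice the Optimal Transport (OT) problem is regularized, the distributions are replaced by samples or by values on a grid, and an iterative solver is stopped after finitely many steps. The computed plan is useful if the errors made along the way stay under control when the discretization is refined.

We consider the convex-regularized problem
\begin{equation}\label{eq:primal}
\min_{\gamma\in\Pi(\rho_1,\dots,\rho_N)}\ \int c\,d\gamma+\ep\int\Phi\Big(\frac{d\gamma}{d\rho}\Big)\,d\rho,\qquad \rho=\rho_1\otimes\dots\otimes\rho_N .
\end{equation}
Di Marino and Gerolin \cite{DMG} developed its duality theory for bounded costs on Polish spaces and proposed a generalized Sinkhorn algorithm. Their goal was a mesh-independent theory of convergence and stability that would cover several marginals and also the penalties giving sparse plans \cite{BSR}.

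Sparsity is the main obstacle to such a theory. With the Shannon entropy and a bounded cost, the optimal density is bounded below, so the dual problem is strongly concave on bounded sets, modulo constants. A sparse plan may split into pieces that are disconnected, or connected by arbitrarily little mass. The dual problem then has flat or nearly flat directions, and its maximizers need not be unique \cite{Nutz}. In particular, the uniqueness assertion of \cite[Theorem 3.4]{DMG} does not extend to sparse penalties. Without it, the compactness argument behind \cite[Theorems 4.1 and E.2]{DMG} shows that limit points of the potentials are optimal, but does not show that there is a single limit point.

We obtain quantitative convergence and stability without excluding these flat directions. The starting point is the a priori estimate of \cite{DMG}. It bounds the optimal density from above, so \emph{every point is coupled with a set whose measure is bounded below}. We show that this forces all nearly flat directions to be close to step functions with a bounded number of steps. The degenerate part of the problem therefore has bounded dimension, however fine the mesh is.

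\subsection{Main contributions}

Let $c$ be Borel with $\osc(c)\le\ep L$, and let $\Phi$ be regular in the sense of Definition \ref{def:regular}. This covers the Shannon and quadratic penalties and the Tsallis penalties with $1<p\le2$, but not those with $p>2$. The marginals are arbitrary, and the constants in the first two items depend only on $N$, $\Phi$ and $L$.
\begin{itemize}
\item The Sinkhorn potentials travel a bounded total distance in the uniform norm, and hence converge uniformly to a maximizer. The plans satisfy $\sum_n\|\gamma_n-\gamma^*\|_{\TV}\le C$, and accuracy $\delta$ is reached and certified within $C/\delta$ sweeps (ref.\ Theorem \ref{thm:sinkhorn}). For regular penalties this proves and strengthens the multi-marginal convergence statement of \cite{DMG}.
\item The optimal plan is Lipschitz in the marginals for the total variation norm, and its density is Lipschitz in the cost in $L^1$ and in $L^\infty$ (ref.\ Theorem \ref{thm:stability}).
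\item For the quadratic penalty these results are sharp. No nonincreasing summable rate can be excluded. The constants are polynomial in $L$ for $N=2$, and they are necessarily exponential in $L$ for $N\ge3$ (ref.\ Propositions \ref{prop:sharpstab} and \ref{prop:sharpsink}).
\item The proofs rest on two mesh-independent estimates: a uniform bound for weighted least squares approximation by additive functions, and a Kurdyka--\L{}ojasiewicz inequality for the dual functional (ref.\ Lemma \ref{lem:regression} and Proposition \ref{prop:KL}).
\end{itemize}

\subsection{Related work}

For the Shannon entropy and bounded costs, multi-marginal stability and linear convergence were proved in \cite{CL} and \cite{Carlier}. Dimension-free sampling bounds for two marginals are in \cite{RS}. These works use the strong concavity of the dual problem.

For other penalties, qualitative convergence of the algorithm is studied in \cite{DMG,TG}. Building on \cite{EN}, Bayraktar, Eckstein and Zhang \cite{BEZ} prove that multi-marginal plans are H\"older continuous in the marginals, with exponent $1/2$ in $W_1$. They allow unbounded costs. On bounded spaces, for Lipschitz costs and regular penalties, Corollary \ref{cor:applications} raises this exponent to $1$. For the quadratic penalty with two marginals, \cite{GNR} proves a Polyak--\L{}ojasiewicz inequality and linear convergence, and \cite{GN} proves stability of potentials and plans, including estimates in total variation. Both papers restrict the data. Some restriction is needed for linear convergence (Proposition \ref{prop:sharpsink}) and for stability of potentials (Section \ref{sec:discrete}). Two-marginal statistical results are given in \cite{GEN,GNS}, where the statements on potentials and plans assume a connected support and a regular cost.

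In optimization, the usual analysis of block coordinate methods \cite{BT} gives a dual gap of order $1/n$, and hence an error of order $n^{-1/2}$ for the plans. It does not give convergence of the iterates, which can fail for smooth convex objectives \cite{BP}. Error bounds \cite{LT} give convergence for structured problems in finite dimension, with constants depending on the instance. The passage from a Kurdyka--\L{}ojasiewicz inequality to finite length is standard \cite{ABS}. The relation between that inequality and distances between sublevel sets comes from \cite{BDLM}, where it is also shown that convex functions may violate it.

We borrow several other ideas. Stewart \cite{Stewart} and Todd \cite{Todd} bound weighted projections independently of the weights, by a constant that depends on the matrix and so, here, on the mesh. For $N=2$, Lemma \ref{lem:regression} is a statement about electrical flows, of the kind studied for expanders in \cite{KM}. Rounding by simultaneous Diophantine approximation goes back to Frank and Tardos \cite{FT}. Lemma \ref{lem:partition} is proved by dependent random choice \cite{FS}, and is a one-sided analytic version of the decomposition of dense graphs into boundedly many expanders \cite{KLOS}.

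\section{Multi-marginal OT with a regular convex penalty}

Let $X_1,\dots,X_N$ be Polish spaces with Borel probability measures $\rho_i$, and put $X=\prod_iX_i$ and $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$. Adding a constant to $c$ and dividing \eqref{eq:primal} by $\ep$, we assume from now on that
\[
\ep=1,\qquad c\text{ is Borel},\qquad 0\le c\le L,\qquad L\ge1,
\]
and we set $R=(N+1)L$. The penalty is $+\infty$ unless $\gamma\ll\rho$. For a signed measure, $\|\sigma\|_{\TV}$ is the total mass of $|\sigma|$.

\begin{definition}[Regular penalty]\label{def:regular}
Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and superlinear, of class $C^2$ with $\Phi''>0$ on $(0,\infty)$, and normalized by $\Phi(1)=\Phi'(1)=0$. Let $\Psi(t)=\sup_{z\ge0}(tz-\Phi(z))$. We call $\Phi$ \emph{regular} if $\Psi'$ is locally Lipschitz on $\R$.
\end{definition}

Throughout the paper $\Phi$ is regular. The function $\Psi'$ is the inverse of $\Phi'$, extended by zero to the left of $\Phi'(0^+)$. In particular $\Psi'(0)=1$. Fix $\kappa,\Lambda>0$ such that
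\begin{equation}\label{eq:q}
\kappa\,(2\Psi'(t)-1)\ \le\ q(t,s):=\frac{\Psi'(t)-\Psi'(s)}{t-s}\ \le\ \Lambda\qquad\text{for } s\ne t\text{ in }[-R,R].
\end{equation}
Such a $\kappa$ exists because $q\ge0$, and $q$ has a positive continuous extension to the compact set where $\Psi'(t)\ge1/2$. We adopt the convention $q(t,t)=\Lambda$, which preserves both inequalities. Our estimates are expressed through
\[
M=\Lambda/\kappa .
\]
Taking $(t,s)=(0,-R)$ and then $t=R$ in \eqref{eq:q} gives
\begin{equation}\label{eq:M}
M\ge1,\qquad \Lambda R\le M,\qquad \Psi'(R)\le M .
\end{equation}

For the quadratic penalty $\Phi(z)=\frac12(z-1)^2$ we have $\Psi'(t)=(1+t)_+$ and $q(t,s)\ge\Psi'(t)/(2R)$. Thus we can take $\Lambda=1$, $\kappa=1/(4R)$ and $M=4(N+1)L$. For the Tsallis penalty with $1<p\le2$ we have $\Psi'(t)=(1+(p-1)t)_+^{1/(p-1)}$, and similarly $M=O(L^{1/(p-1)})$ for fixed $N$ and $p$.

\paragraph{Dual functional:} For a tuple $u=(u_1,\dots,u_N)$ of bounded Borel functions, write $\op u(x)=\sum_iu_i(x_i)$ and
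\[
h_u=\op u-c,\qquad \gamma_u=\Psi'(h_u)\,\rho,\qquad D(u)=\int\big(\op u-\Psi(h_u)\big)\,d\rho .
\]
The marginal error of $\gamma_u$ is the computable quantity
\[
\res(u)=\sum_{i=1}^N\|(\pi_i)_\sharp\gamma_u-\rho_i\|_{\TV}.
\]
We denote by $\|\cdot\|$, without subscript, the norm of $\Hil=\bigoplus_iL^2(\rho_i)$.

\begin{definition}[Transforms and admissible potentials]
As in \cite{DMG}, the $i$-th transform $\F_iu(x_i)$ is the solution $t$ of
\begin{equation}\label{eq:transform}
\int\Psi'\Big(t+\sum_{j\ne i}u_j(x_j)-c(x)\Big)\,d\rho_{-i}=1 .
\end{equation}
We call $u$ \emph{optimal} if $u_i=\F_iu$ everywhere for all $i$. We call $u$ \emph{admissible} if $\osc(u_i)\le L$ for all $i$ and $|h_u|\le R$ everywhere.
\end{definition}

Admissibility does not involve the marginals, and $u=0$ is admissible. The next lemma is essentially in \cite{DMG}; see also \cite[Lemma 2.3]{BEZ}. A proof is included in Appendix \ref{app:setting}.

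\begin{lemma}\label{lem:basic}
The transform $\F_iu$ is well defined and Borel, and replacing $u_i$ by $\F_iu$ preserves admissibility. Optimal potentials exist. Every optimal $u^*$ is admissible and maximizes $D$, and $\gamma^*=\gamma_{u^*}$ is the unique minimizer of \eqref{eq:primal}.
\end{lemma}

We fix an optimal $u^*$ and write $h^*=h_{u^*}$.

\subsection{The difficulty in the discrete case}\label{sec:discrete}

Take two uniform marginals on $\{1,2\}$, the quadratic penalty, and $c(x,y)=3\cdot1_{x\ne y}$. The potentials $u_1=(1+s,1)$, $u_2=(-s,0)$ are optimal for every $|s|\le1$, and all give the same diagonal plan. So the error in the plan cannot be estimated by first estimating $\op(u-u^*)$. We use instead the identity
\begin{equation}\label{eq:linearization}
\gamma_u-\gamma^*=\Lambda\,w\cdot\op(u-u^*)\,\rho,\qquad w=q(h^*,h_u)/\Lambda .
\end{equation}
On a fixed finite grid, the results of \cite{Stewart,Todd} bound a measure of this form by its marginals, whatever $w\ge0$ is. The constant diverges as the grid grows. However, for admissible $u$, \eqref{eq:q} and \eqref{eq:transform} give the additional information
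\begin{equation}\label{eq:degree}
0\le w\le1,\qquad d_i(x_i):=\int w\,d\rho_{-i}\ge\frac1M\quad\text{for all $i$ and all $x_i\in X_i$.}
\end{equation}
This condition implies no connectivity. We show next that it is nevertheless enough to remove the dependence on the grid.

\section{Stability of the optimal plan via duality}\label{sec:stability}

\subsection{A priori estimates for additive approximation}

Define
\[
K=32M\quad\text{if }N=2,\qquad\qquad K=(6N)^{6NM}\quad\text{if }N\ge3 .
\]

\begin{lemma}\label{lem:regression}
Let $w$ be a Borel function satisfying \eqref{eq:degree}.
\begin{itemize}
\item[(i)] For every bounded Borel $f$ on $X$ there is a tuple $b$ with $\max_i\|b_i\|_\infty\le K\|f\|_\infty$ such that all marginals of $w\,(f-\op b)\,\rho$ vanish.
\item[(ii)] For every tuple $a$ of bounded Borel functions, the measure $\sigma=w\cdot\op a\,\rho$ satisfies $\|\sigma\|_{\TV}\le K\sum_i\|(\pi_i)_\sharp\sigma\|_{\TV}$.
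\end{itemize}
\end{lemma}

\begin{proof}
Part (ii) follows from (i) with $f=\operatorname{sign}(\op a)$, since $\|\sigma\|_{\TV}=\int f\,d\sigma=\int\op b\,d\sigma$. For (i), assume $|f|\le1$.

\emph{Step 1: a solution exists.} Define $H$ on $\Hil$ by $(Hb)_i=\int w\cdot\op b\,d\rho_{-i}$. This self-adjoint operator is the sum of the invertible multiplication by $(d_i)_i$ and a Hilbert--Schmidt operator. Its range is therefore $(\ker H)^\perp$. If $Ha=0$, then $\int w\,(\op a)^2d\rho=0$, so $a$ is orthogonal to $(\int wf\,d\rho_{-i})_i$. Hence there is $b\in\Hil$ with
\begin{equation}\label{eq:normal}
\int w\,(\op b-f)\,d\rho_{-i}=0,\qquad i=1,\dots,N.
\end{equation}
Solving the $i$-th equation for $b_i(x_i)$ gives bounded Borel representatives for which \eqref{eq:normal} holds at every point. Testing \eqref{eq:normal} with $b$ and using Cauchy--Schwarz gives $\int w\,(\op b)^2d\rho\le1$.

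It remains to make $b$ small without changing $w\cdot\op b$. We do this here for $N\ge3$, and in Appendix \ref{app:stability} for $N=2$. Put
\[
\tau=\frac1{64N^5M},\qquad s=\sqrt{2M/\tau}\le12N^{5/2}M,\qquad P=32N^2 .
\]

\emph{Step 2: most values of $b_i$ lie near a few numbers.} The set $\Gamma_i=\{x_i:\int w\,(\op b)^2d\rho_{-i}\le1/\tau\}$ has $\rho_i(\Gamma_i)\ge1-\tau$. For $x_i\in\Gamma_i$, \eqref{eq:degree} and Chebyshev's inequality give
\[
\rho_{-i}\{x_{-i}:|\op b(x)|\le s\}\ \ge\ \frac1M-\frac1{\tau s^2}=\frac1{2M}.
\]
Two such sets are disjoint if the corresponding values of $b_i$ differ by more than $2s$. Thus there are at most $2M$ numbers such that every element of $b_i(\Gamma_i)$ is within $2s$ of one of them. Let $\theta_1,\dots,\theta_m$, with $m\le2NM$, be all these numbers for $i=1,\dots,N$.

\emph{Step 3: rounding.} Let $\xi_j=j/(2sP^{m+1})$ for $j=0,\dots,P^m$. Divide $(\R/\Z)^m$ into $P^m$ cubes of side $1/P$. Two of the points $(\xi_j\theta_l)_{l\le m}$ lie in the same cube. Let $1/Q$ be the positive difference of the two corresponding $\xi_j$. Then $2sP\le Q\le2sP^{m+1}$, and each $\theta_l/Q$ is within $1/P$ of an integer. Write
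\[
b_i/Q=k_i+r_i,\qquad k_i\text{ integer valued},\qquad |r_i|\le\tfrac12,\qquad k=\textstyle\sum_ik_i(x_i).
\]
Then $|r_i|\le2/P$ on $\Gamma_i$, and $|f|/Q\le1/P$. The sets $B_i=\{|r_i|>1/(8N)\}$ are disjoint from $\Gamma_i$, so $\mu:=\max_i\rho_i(B_i)\le\tau$.

\emph{Step 4: the integer part vanishes.} For $j\neq i$ we have $\int w|r_j|\,d\rho_{-i}\le2d_i/P+\tau/2$. At a point $x_i\in B_i$, equation \eqref{eq:normal} therefore gives
\[
\int w|k|\,d\rho_{-i}\ \ge\ d_i\Big(\frac1{8N}-\frac{2N}P\Big)-\frac{N\tau}2\ \ge\ \frac1{32NM}.
\]
Since $k$ is an integer, $k^2\ge|k|$, and so
\begin{equation}\label{eq:klower}
\int wk^2\,d\rho\ge\frac\mu{32NM}.
\end{equation}
On the other hand, testing \eqref{eq:normal} with $(k_i)_i$ gives
\[
\int wk^2\,d\rho=\int w\,k\,(f/Q-\op r)\,d\rho .
\]
If $x_i\in B_i$ for at most one index $i$, then $|f/Q-\op r|\le3/4$, and so $k\,(f/Q-\op r)\le\frac34k^2$. The remaining points form a set of $\rho$-measure at most $N^2\mu^2/2$. On that set, $k\,(f/Q-\op r)\le N|k|\le\frac34k^2+N^2/3$. Consequently
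\[
\int wk^2\,d\rho\le N^4\mu^2\le N^4\tau\mu=\frac\mu{64NM}.
\]
Together with \eqref{eq:klower}, this forces $\mu=0$ and $wk=0$ almost everywhere. Thus $(Qr_i)_i$ also solves \eqref{eq:normal} almost everywhere, and
\[
|Qr_i|\le sP^{m+1}\le12N^{5/2}M\,(32N^2)^{2NM+1}\le(6N)^{6NM}.\qedhere
\]
\end{proof}

\subsection{Error bound and Lipschitz dependence on the data}

\begin{theorem}[Mesh-independent stability]\label{thm:stability}
Let $N\ge2$, let $\rho_1,\dots,\rho_N$ be probability measures on Polish spaces, let $\Phi$ be regular, and let $c$ be Borel with $0\le c\le L$.
\begin{enumerate}
\item \emph{(Error bound)} Every admissible $u$ satisfies $\|\gamma_u-\gamma^*\|_{\TV}\le K\res(u)$.
\item \emph{(Marginals)} If $\tilde\gamma^*$ is the minimizer for the same cost and any other marginals $\tilde\rho_i$, then
\[
\|\gamma^*-\tilde\gamma^*\|_{\TV}\le NK\sum_i\|\rho_i-\tilde\rho_i\|_{\TV}.
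\]
\item \emph{(Cost)} If $\tilde\gamma^*$ is the minimizer for the same marginals and a Borel cost $0\le\tilde c\le L$, then
\[
\Big\|\frac{d\gamma^*}{d\rho}-\frac{d\tilde\gamma^*}{d\rho}\Big\|_{L^r(\rho)}\le(1+NK)\,\Lambda\,\|c-\tilde c\|_{L^r(\rho)},\qquad r\in\{1,\infty\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma \ref{lem:regression}(ii) applied to \eqref{eq:linearization}.

For part 2, the triangle inequality lets us change one marginal at a time, say the first. Let $\tilde u$ be optimal for the new marginals. Since $\int\Psi'(h_{\tilde u})\,d\rho_{-1}=1$ at every $x_1$, the measure $\gamma'=\Psi'(h_{\tilde u})\rho$ has first marginal $\rho_1$ and satisfies $\|\gamma'-\tilde\gamma^*\|_{\TV}=\|\rho_1-\tilde\rho_1\|_{\TV}$. Each of its other $N-1$ marginals has error at most this number. Part 1 now gives $\|\gamma^*-\tilde\gamma^*\|_{\TV}\le(1+(N-1)K)\|\rho_1-\tilde\rho_1\|_{\TV}$.

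For part 3, let $\tilde u$ be optimal for $\tilde c$. Put $a=\tilde u-u^*$, $f=\tilde c-c$ and $w=q(h^*,\op\tilde u-\tilde c)/\Lambda$. Then $w$ satisfies \eqref{eq:degree}, and $\tilde\gamma^*-\gamma^*=\Lambda w\,(\op a-f)\rho$ has zero marginals. Lemma \ref{lem:regression}(ii) gives $\int w|\op a|\,d\rho\le NK\int|f|\,d\rho$, which proves the case $r=1$. For $r=\infty$, take $b$ from Lemma \ref{lem:regression}(i). The measure $w\cdot\op(a-b)\rho$ has zero marginals, so it vanishes by (ii). Hence $|w\,(\op a-f)|\le(1+NK)\|f\|_\infty$ almost everywhere.
\end{proof}

\subsection{Consequences and size of the constant}

The next two statements are proved in Appendix \ref{app:stability}.

\begin{corollary}\label{cor:applications}
Under the assumptions of Theorem \ref{thm:stability}, the following hold.
\begin{itemize}
\item[(a)] Equip $X$ with the sum of the metrics of the $X_i$. Suppose that $X$ is bounded and $c$ is Lipschitz. Then the minimizer $\tilde\gamma^*$ for marginals $\tilde\rho_i$ satisfies
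\[
W_1(\gamma^*,\tilde\gamma^*)\le\big(1+(1+NK)\Lambda\operatorname{Lip}(c)\operatorname{diam}(X)\big)\sum_iW_1(\rho_i,\tilde\rho_i).
\]
\item[(b)] Let $\hat\gamma$ be the minimizer for the empirical measures of $n$ samples from each $\rho_i$, all independent. For every Borel $f$ with $|f|\le1$,
\[
\mathbb E\Big|\int f\,d(\hat\gamma-\gamma^*)\Big|\le(1+NK)\sqrt{M/n}.
\]
\end{itemize}
\end{corollary}

The change in $K$ between two and three marginals cannot be avoided.

\begin{proposition}\label{prop:sharpstab}
Let $\Phi$ be quadratic and let $m\ge2$ be an integer. There are problems on finite spaces for which the ratio $\|\gamma^*-\tilde\gamma^*\|_{\TV}/\sum_i\|\rho_i-\tilde\rho_i\|_{\TV}$ is
\begin{itemize}
\item[(a)] at least $m$, with $N=2$ and $L=m+4$;
\item[(b)] at least $2^{m-1}$, with any $N\ge3$ and $L=25m+4$.
\end{itemize}
Hence, as $L\to\infty$, the best constant in part 2 of Theorem \ref{thm:stability} for this penalty is $\Theta(L)$ if $N=2$, and $\exp(\Theta(L))$ for each fixed $N\ge3$.
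\end{proposition}

\section{Computational scheme: length of the generalized Sinkhorn algorithm}\label{sec:sinkhorn}

Start from an admissible $u^0$, for example $u^0=0$. One sweep of the algorithm of \cite{DMG} updates the potentials in cyclic order:
\begin{equation}\label{eq:sinkhorn}
u^{n+1}_i=\F_i\,u^{n,i-1},\qquad u^{n,i}:=(u_1^{n+1},\dots,u_i^{n+1},u^n_{i+1},\dots,u^n_N),\qquad u^{n,0}:=u^n .
\end{equation}
All these tuples are admissible by Lemma \ref{lem:basic}. We write $\gamma_n=\gamma_{u^n}$. The additive constants in the potentials are never renormalized.

\paragraph{Reduction to bounded dimension:} The following Poincar\'e inequality holds modulo step functions. It assumes a lower bound on the sections in one variable only. This matters for $N\ge3$, where $V$ will be the product of $N-1$ spaces.

\begin{lemma}\label{lem:partition}
Let $(U,\mu)$ and $(V,\nu)$ be probability spaces. Let $S\subset U\times V$ be measurable, with sections satisfying $\nu(S_x)\ge\eta>0$ for all $x\in U$. Then $U$ has a partition, up to a null set, into at most $4/\eta$ sets of positive measure such that
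\[
\int_U(a-\bar a)^2\,d\mu\le2^{17}\eta^{-6}\int_S\big(a(x)-b(y)\big)^2\,d(\mu\otimes\nu)
\]
for all $a\in L^2(\mu)$ and $b\in L^2(\nu)$. Here $\bar a$ is obtained by averaging $a$ over each set of the partition.
\end{lemma}

On step functions, the dual gap is a sum of boundedly many convex functions, each depending on one linear form. Its sublevel sets are thus comparable to polyhedra with fixed normals. The faces of these polyhedra move monotonically with the level, so the distances between successive sublevel sets telescope. This gives a Kurdyka--\L{}ojasiewicz inequality in dyadic form.

In the next two statements, $C$ denotes a constant depending only on $N$ and $M$, with
\begin{equation}\label{eq:C}
C\le C_0M^8\quad\text{if }N=2,\qquad\qquad C\le\exp(C_0MN\log N)\quad\text{if }N\ge3,
\end{equation}
where $C_0$ is absolute.

\begin{proposition}\label{prop:KL}
Under the assumptions of Theorem \ref{thm:stability}, put $t_j=2^{1-j}\Lambda R^2$ and $\nabla D(u)=(1-\int\Psi'(h_u)\,d\rho_{-i})_i\in\Hil$. Every admissible $u$ satisfies $D(u^*)-D(u)\le t_0$. Moreover, there are numbers $\Delta_j\ge0$ with $\sum_{j\ge0}\Delta_j\le CR$ such that, for every admissible $u$,
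\[
t_{j+1}<D(u^*)-D(u)\le t_j\quad\Longrightarrow\quad D(u^*)-D(u)\le\Delta_j\,\|\nabla D(u)\| .
\]
\end{proposition}

The numbers $\Delta_j$ depend on the cost and the marginals, but the bound on their sum does not.

\paragraph{Theoretical guarantees of convergence:} We can now state the main theorem. All results of this section are proved in Appendix \ref{app:sinkhorn}.

\begin{theorem}[Mesh-independent finite length]\label{thm:sinkhorn}
Let $N\ge2$, let $\rho_1,\dots,\rho_N$ be probability measures on Polish spaces, let $\Phi$ be regular, and let $c$ be Borel with $0\le c\le L$. For every admissible $u^0$, the iterates \eqref{eq:sinkhorn} satisfy
\[
\sum_{n\ge0}\max_i\sup_{X_i}|u_i^{n+1}-u_i^n|\le CL,\qquad\quad
\sum_{n\ge0}\|\gamma_n-\gamma^*\|_{\TV}\le K\sum_{n\ge0}\res(u^n)\le C,
\]
with $C$ as in \eqref{eq:C}. Moreover:
\begin{enumerate}
\item \emph{(Potentials)} The whole sequence $u^n$ converges uniformly to an optimal tuple.
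\item \emph{(Stopping rule)} For $\delta>0$, the test $K\res(u^n)\le\delta$ implies $\|\gamma_n-\gamma^*\|_{\TV}\le\delta$, and it fails for at most $C/\delta$ values of $n$.
\item \emph{(Rate)} We have $\|\frac1n\sum_{k=1}^n\gamma_k-\gamma^*\|_{\TV}\le C/n$. If $N=2$, then $\|\gamma_n-\gamma^*\|_{\TV}$ itself is at most $C/n$, and is $o(1/n)$.
\end{enumerate}
\end{theorem}

For $N\ge3$ we do not claim the rate $1/n$ for every individual iterate. The last result shows that summability is the right general conclusion, and that the exponential in \eqref{eq:C} is needed.

\begin{proposition}\label{prop:sharpsink}
Let $\Phi$ be quadratic.
\begin{itemize}
\item[(a)] Let $(\omega_n)_{n\ge1}$ be positive, nonincreasing and summable. There are $\theta>0$ and a problem with $N=2$, $L=5$ and $u^0=0$ such that $\|\gamma_n-\gamma^*\|_{\TV}\ge\theta\omega_n$ for all $n\ge1$.
\item[(b)] Let $N\ge3$ and $m\ge2$. There are a problem on finite spaces with $L=25m+4$ and an admissible $u^0$ such that $\sum_n\|\gamma_n-\gamma^*\|_{\TV}\ge\theta_N2^mm^{-5}$, where $\theta_N>0$ depends only on $N$.
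\end{itemize}
In particular, for this penalty and each fixed $N\ge3$, the worst total error is $\exp(\Theta(L))$ as $L\to\infty$.
\end{proposition}

\clearpage
\begin{center}{\Large\bf Supplementary material}\end{center}
\appendix

\section{Section 2: transforms and optimal potentials}\label{app:setting}

\subsection*{Proof of Lemma \ref{lem:basic}}

\begin{proof}
The left side of \eqref{eq:transform} is Borel in $x_i$. It is continuous and nondecreasing in $t$, strictly increasing where it is positive, and takes values on both sides of $1$. So the root exists, is unique, and is Borel in $x_i$. Changing $x_i$ changes $c$ by at most $L$, so monotonicity gives $\osc(\F_iu)\le L$.

Suppose that $u_i=\F_iu$ and $\osc(u_j)\le L$ for all $j\ne i$. Then $\osc(h_u)\le R$, and \eqref{eq:transform} forces $\inf h_u\le0\le\sup h_u$. Thus $u$ is admissible.

If $u'$ is obtained from $u$ by replacing $u_i$ with $\F_iu$, then \eqref{eq:transform} gives
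\begin{equation}\label{eq:ascent}
D(u')-D(u)=\int\big[\Psi(h_u)-\Psi(h_{u'})-\Psi'(h_{u'})(h_u-h_{u'})\big]\,d\rho\ge0 .
\end{equation}
Applying one sweep to each term, we may therefore take a maximizing sequence for $D$ to be admissible. After adding constants with zero sum to its components, it is uniformly bounded. On uniformly bounded tuples, $D$ is concave and $L^2$-continuous, hence weakly upper semicontinuous. A weak limit point $u$ is thus a bounded maximizer. Its first variations give $u_i=\F_iu$ almost everywhere. Replacing each $u_i$ by $\F_iu$ changes no transform, and so produces an optimal tuple.

Finally, Young's inequality shows that $D(u)$ is at most the objective in \eqref{eq:primal}, for every bounded $u$ and every coupling $\gamma$. If $u^*$ is optimal, then $\gamma_{u^*}$ is a coupling, and equality holds for the pair $(u^*,\gamma_{u^*})$. The minimizer is unique because $\Phi$ is strictly convex.
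\end{proof}

\section{Section \ref{sec:stability}: stability of the optimal plan}\label{app:stability}

\subsection*{Proof of Lemma \ref{lem:regression} for two marginals}

\begin{proof}
Let $b$ be the solution from Step 1, and write $\alpha=b_1$ and $\beta=-b_2$. The set
\[
T=\big\{t\in\R:\ \rho_2(|\beta-t|\le16)>1/(2M)\big\}
\]
has Lebesgue measure $|T|\le64M$, because $\int_\R\rho_2(|\beta-t|\le16)\,dt=32$.

Fix $t\notin T$, and define
\[
\chi_t(x,y)=1_{\alpha(x)>t}-1_{\beta(y)>t},\qquad I=\int_{\{\chi_t\ne0\}}w\,|\alpha-\beta|\,d\rho,\qquad J=\int_{\{|\alpha-t|<2\}}d_1\,d\rho_1 .
\]
Where $\chi_t\ne0$, it is the sign of $\alpha-\beta$, and $t$ lies between $\alpha$ and $\beta$. Test \eqref{eq:normal} with the additive function $\chi_t$, and then split according to whether $|\alpha-\beta|\ge2$. This gives
\[
I\le\int_{\{\chi_t\ne0\}}w\,d\rho\le\frac I2+J,\qquad\text{so}\qquad I\le2J .
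\]

Now let $|\alpha(x)-t|<2$, and let $\mathbb E_x$ denote expectation under the probability measure $w(x,\cdot)\rho_2/d_1(x)$, which is at most $M\rho_2$. Since $t\notin T$, we have $\mathbb E_x|\beta-t|\ge8$. By \eqref{eq:normal}, $|\mathbb E_x(\beta-t)|\le3$. Hence both $\mathbb E_x(\beta-t)_+$ and $\mathbb E_x(\beta-t)_-$ are at least $5/2$. The function $|\chi_t|\,|\alpha-\beta|$ dominates $(\beta-t)_-$ if $\alpha(x)>t$, and dominates $(\beta-t)_+$ otherwise. Therefore $I\ge\frac52J$. It follows that $I=0$, and so $w\chi_t=0$ almost everywhere.

Put $\phi(s)=|T\cap(-\infty,s)|-|T|/2$. By Fubini's theorem, $w\rho$-almost everywhere,
\[
\alpha-\beta=\int_\R\chi_t\,dt=\int_T\chi_t\,dt=\phi(\alpha)-\phi(\beta).
\]
Thus $(\phi(\alpha),-\phi(\beta))$ is another solution, and $|\phi|\le32M$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:applications}}

\begin{proof}
(a) Let $\vartheta_i$ be a $W_1$-optimal coupling of $\rho_i$ and $\tilde\rho_i$. Put $\vartheta=\bigotimes_i\vartheta_i$ and $W=\sum_iW_1(\rho_i,\tilde\rho_i)$. Consider \eqref{eq:primal} on the spaces $X_i\times X_i$ with marginals $\vartheta_i$, once with the cost $(x,\tilde x)\mapsto c(x)$ and once with the cost $c(\tilde x)$. By Lemma \ref{lem:basic}, the minimizers are $\Gamma=\Psi'(h^*(x))\vartheta$ and $\tilde\Gamma=\Psi'(h_{\tilde u}(\tilde x))\vartheta$, where $\tilde u$ is optimal for the $\tilde\rho_i$. Part 3 of Theorem \ref{thm:stability} gives
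\[
\|\Gamma-\tilde\Gamma\|_{\TV}\le(1+NK)\Lambda\operatorname{Lip}(c)\,W .
\]
Under $\Gamma$, the point $x$ has law $\gamma^*$, and its mean distance to $\tilde x$ is $W$. Under $\tilde\Gamma$, the point $\tilde x$ has law $\tilde\gamma^*$. Hence $W_1(\gamma^*,\tilde\gamma^*)\le W+\operatorname{diam}(X)\|\Gamma-\tilde\Gamma\|_{\TV}$.

(b) Let $\hat\rho_i$ be the empirical measures and $\hat\rho$ their product. The integral of a function against a product of these measures is an average, over cyclic shifts of the samples, of means of $n$ independent terms. Its variance is thus at most $1/n$ times the second moment of the function. By \eqref{eq:M} and \eqref{eq:transform}, $\int\Psi'(h^*)^2\,d\rho_{-i}\le M$. Therefore each marginal of $\gamma'=\Psi'(h^*)\hat\rho$ has expected total variation distance at most $\sqrt{M/n}$ from $\hat\rho_i$. Likewise $\mathbb E|\int f\,d(\gamma'-\gamma^*)|\le\sqrt{M/n}$. Part 1 of Theorem \ref{thm:stability}, applied to the empirical problem and the admissible tuple $u^*$, gives $\mathbb E\|\gamma'-\hat\gamma\|_{\TV}\le NK\sqrt{M/n}$.
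\end{proof}

\subsection*{Proof of Proposition \ref{prop:sharpstab}}

\begin{proof}
Let $\gamma$ be a probability measure on a finite product space. Suppose it has support $S$, marginals $\rho_i$ of full support, and density $\alpha=d\gamma/d\rho\le A$. Define
\begin{equation}\label{eq:design}
h^*=\alpha-1\ \text{ on }S,\qquad h^*=-4\ \text{ off }S,\qquad c=A-h^*\in[0,A+4].
\end{equation}
Then $u^*=(A,0,\dots,0)$ is optimal and $\gamma^*=\gamma$.

Assume that $a\mapsto(\op a)|_S$ is onto $\R^S$, and let $\sigma$ be a signed measure on $S$ with total mass zero. For small $t$, the probability measure $\gamma+t\sigma$ has a density $\alpha_t$ with respect to the product of its own marginals, and $\alpha_t\to\alpha$ as $t\to0$. Choose $a_t\to0$ with $\op a_t=\alpha_t-\alpha$ on $S$. For small $t$ we have $\Psi'(h^*+\op a_t)=\alpha_t$ everywhere. So $\gamma+t\sigma$ is the minimizer for its marginals and the same cost. The ratio in the statement is then $\|\sigma\|_{\TV}/\sum_i\|(\pi_i)_\sharp\sigma\|_{\TV}$.

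(a) Let $X_1=\{0,\dots,m\}$ and $X_2=\{1,\dots,m\}$. Let $\gamma$ be uniform on the pairs $(k-1,k)$ and $(k,k)$, for $1\le k\le m$. We can take $A=m$. These pairs form a path, so the surjectivity assumption holds. Give $\sigma$ mass $1$ on each $(k-1,k)$ and mass $-1$ on each $(k,k)$. Its norm is $2m$, and its marginals are $\delta_0-\delta_m$ and $0$.

(b) It suffices to treat $N=3$, since one-point spaces can be added. Let
\begin{gather*}
X_1=\{o_1\}\cup\{x_k^\pm:1\le k<m\},\\
X_2=\{o_2\}\cup\{y_k^\pm:0\le k<m\},\qquad X_3=\{o_3\}\cup\{z_k^\pm:0\le k<m\},
\end{gather*}
and write $x_m^\pm=o_1$. The support $S$ consists of the following triples, with the same sign throughout each triple:
\[
\begin{array}{llcc}
\text{triple}&\text{range}&\text{weight}&\text{mass of }\sigma\\ \hline
(x_{k+1}^\pm,y_k^\pm,o_3)&0\le k<m&1&\pm2^k\\
(x_{k+1}^\pm,o_2,z_k^\pm)&0\le k<m&1&\pm2^k\\
(x_k^\pm,y_k^\pm,z_k^\pm)&1\le k<m&1/m&\mp2^k
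\end{array}
\]
Let $\gamma$ be proportional to the weights. The total weight is at most $5m$. Every point carries weight at least $1$, and $o_2,o_3$ each carry weight $2m$. Thus we can take $A=25m$.

To check surjectivity, set $a=0$ at $o_1,o_2,o_3$ and proceed from $k=m-1$ down to $k=0$. The values at $y_k^\pm$ and $z_k^\pm$ are chosen to fit the first two rows. Then, if $k\ge1$, the value at $x_k^\pm$ is chosen to fit the third row.

The marginals of $\sigma$ vanish at $x_k^\pm,y_k^\pm,z_k^\pm$ for $1\le k<m$ by direct cancellation. They vanish at $o_1,o_2,o_3$ by the symmetry between the two signs. They equal $\pm1$ at $y_0^\pm$ and $z_0^\pm$, so their norms add up to $4$. Finally $2^{m+1}\le\|\sigma\|_{\TV}\le6\cdot2^m$.

The matching upper bounds follow from Theorem \ref{thm:stability} with $M=4(N+1)L$.
\end{proof}

\section{Section \ref{sec:sinkhorn}: convergence of the generalized Sinkhorn algorithm}\label{app:sinkhorn}

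\subsection*{Proof of Lemma \ref{lem:partition}}

\begin{proof}
\emph{Construction.} We build disjoint sets $B_1,B_2,\ldots\subset V$ with $\nu(B_l)\ge\eta/4$. They determine the sets
\[
A_l=\{x\in U_l:\nu(S_x\cap B_l)\ge\eta^2/8\},\qquad U_l=U\setminus\bigcup_{j<l}A_j,\qquad V_l=V\setminus\bigcup_{j<l}B_j .
\]
Suppose that $B_1,\dots,B_{l-1}$ have been built and that $\mu(U_l)>0$. Since $l-1\le4/\eta$, every $x\in U_l$ satisfies $\nu(S_x\cap V_l)\ge\eta/2$.

Let $\mu_l$ be the normalized restriction of $\mu$ to $U_l$, and put $k(y,z)=\mu_l\{x:y,z\in S_x\}$. Call a pair $(y,z)$ \emph{bad} if $k(y,z)<\eta^2/32$. By Fubini's theorem, the $\mu_l$-average of the $\nu\otimes\nu$-measure of the bad pairs in $S_x\times S_x$ is at most $\eta^2/32$. So for some $x_0\in U_l$, the set $W=S_{x_0}\cap V_l$ has bad pairs of measure at most $\eta^2/32\le\nu(W)^2/8$.

Let $B_l$ be the set of $y\in W$ whose bad partners in $W$ have measure at most $\nu(W)/4$. By Markov's inequality, $\nu(B_l)\ge\nu(W)/2\ge\eta/4$. Since the $B_l$ are disjoint, the construction stops after at most $4/\eta$ stages. The sets $A_l$ then cover almost all of $U$. We discard those of measure zero.

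\emph{Estimate.} Put $e(x)=\int_{S_x}(a(x)-b(y))^2\,d\nu(y)$ and $\mathcal E=\int e\,d\mu$. At stage $l$, define $p(y)=\int k(y,z)(b(y)-b(z))^2\,d\nu(z)$. Inserting $a(x)$ between $b(y)$ and $b(z)$ gives
\[
\int p\,d\nu\le4\int e\,d\mu_l\le4\mathcal E/\mu(U_l).
\]
For $y,y'\in B_l$, the points $z\in W$ that are bad for neither of them have measure at least $\nu(W)/2\ge\eta/4$. Integrating over these $z$ gives
\[
(b(y)-b(y'))^2\le2^8\eta^{-3}\big(p(y)+p(y')\big).
\]
If $m_l$ is the mean of $b$ on $B_l$, it follows that $\int_{B_l}(b-m_l)^2\,d\nu\le2^{10}\eta^{-3}\mathcal E/\mu(U_l)$. For $x\in A_l$, integration over $S_x\cap B_l$ gives
\[
\frac{\eta^2}8\,(a(x)-m_l)^2\le2e(x)+2\int_{B_l}(b-m_l)^2\,d\nu .
\]
Since $A_l\subset U_l$, we obtain $\int_{A_l}(a-m_l)^2\,d\mu\le2^{15}\eta^{-5}\mathcal E$. Replacing $m_l$ by the mean of $a$ on $A_l$ can only decrease the left side. Summing over $l$ proves the lemma.
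\end{proof}

\subsection*{Proof of Proposition \ref{prop:KL}}

We use Hoffman's bound in the following form, which is \cite[Theorem 10.5]{Schrijver} with zero objective. Let $A$ be an integer matrix with $d$ columns whose minors have absolute value at most $\Theta\ge1$. If the polyhedron $\{y:Ay\le\beta\}$ is nonempty, then for every $x\in\R^d$ it contains a point $y$ with
\begin{equation}\label{eq:hoffman}
\|x-y\|_\infty\le d\,\Theta\,\|(Ax-\beta)_+\|_\infty .
\end{equation}

\begin{proof}
\emph{Step 1: extension of the dual gap.} Let $\psi$ equal $\Psi'$ on $[-R,R]$, extended continuously by constants. For $u\in\Hil$, put
\[
E(u)=\int G_x\big(\op(u-u^*)(x)\big)\,d\rho(x),\qquad G_x(s)=\int_0^s\big(\psi(h^*(x)+t)-\psi(h^*(x))\big)\,dt .
\]
The functional $E$ is convex and nonnegative. Its gradient is $N\Lambda$-Lipschitz, because $\|\op a\|^2_{L^2(\rho)}\le N\|a\|^2$. Therefore $\|\nabla E\|^2\le2N\Lambda E$, and
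\begin{equation}\label{eq:smooth}
E(v)\le2E(u)+N\Lambda\|v-u\|^2\qquad\text{for all }u,v\in\Hil .
\end{equation}
If $u$ is admissible, the optimality of $u^*$ gives $E(u)=D(u^*)-D(u)$ and $\nabla E(u)=-\nabla D(u)$. Also $|\op(u-u^*)|\le2R$, so $E(u)\le2\Lambda R^2=t_0$.

\emph{Step 2: approximation by step functions.} Let $S=\{\Psi'(h^*)\ge3/4\}$. By \eqref{eq:M} and \eqref{eq:transform}, every section $S_{x_i}$ has $\rho_{-i}$-measure at least $1/(4M)$. Lemma \ref{lem:partition} gives a partition of each $X_i$ into at most $16M$ sets. These partitions are fixed from now on.

Let $u$ be admissible, let $a=u-u^*$, and let $\bar a$ be the tuple of averages over the partitions. On $S$, \eqref{eq:q} gives $G_x(\op a)\ge\frac\kappa4(\op a)^2$. Apply Lemma \ref{lem:partition} to $a_i$ and $-\sum_{j\ne i}a_j$ for each $i$, and then use \eqref{eq:smooth}. We obtain
\begin{equation}\label{eq:step}
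\|a-\bar a\|^2\le C_1E(u)/\Lambda,\qquad E(u^*+\bar a)\le C_2E(u),
\end{equation}
with $C_1=2^{31}NM^7$ and $C_2=2+NC_1$.

\emph{Step 3: polyhedra.} The product partition has $m\le(16M)^N$ cells $e$. For a tuple $y$ of step functions, $\op y$ takes a constant value $y_e$ on each cell, and
\[
E(u^*+y)=\sum_eg_e(y_e),\qquad g_e(s)=\int_eG_x(s)\,d\rho(x).
\]
Each $g_e$ is convex and nonnegative, with $g_e(0)=0$. For $t>0$ define
\[
I_e(t)=\{s\in[-2R,2R]:g_e(s)\le t\},\qquad \ell(t)=\sum_e|I_e(t)|\in[0,4Rm].
\]
The $I_e(t)$ are compact intervals that contain $0$ and increase with $t$.

The matrix of the map $y\mapsto(y_e)_e$ has at most $16NM$ columns. Each row has $N$ entries equal to $1$ and the rest equal to $0$. For $N=2$ it is the incidence matrix of a bipartite graph, so its minors lie in $\{0,\pm1\}$. For $N\ge3$, Hadamard's inequality bounds its minors by $N^{8NM}$. Thus \eqref{eq:hoffman} applies to systems of the form $y_e\in I_e(t)$, with constant $C_3=32M$ if $N=2$ and $C_3=16NM\cdot N^{8NM}$ if $N\ge3$.

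Suppose that $t_{j+1}<E(u)\le t_j$. The number $\bar a_e$ is the mean of $\op a$ on $e$, so $|\bar a_e|\le2R$. By \eqref{eq:step}, $\bar a_e\in I_e(C_2t_j)$. Its distance to the smaller interval $I_e(t_j/(4m))$ is therefore at most
\[
\lambda_j:=\ell(C_2t_j)-\ell\big(t_j/(4m)\big).
\]
The system $y_e\in I_e(t_j/(4m))$, for all $e$, has the solution $y=0$. By \eqref{eq:hoffman}, it has a solution with $\|y-\bar a\|_\infty\le C_3\lambda_j$. Then $v=u^*+y$ satisfies $E(v)\le t_j/4\le E(u)/2$ and
\[
\|u-v\|\le\sqrt{C_1t_j/\Lambda}+\sqrt N\,C_3\lambda_j=:\Delta_j/2 .
\]
By convexity, $E(u)/2\le E(u)-E(v)\le\|\nabla E(u)\|\,\Delta_j/2$, as required.

\emph{Step 4: summation.} Let $J=\lceil\log_2(4mC_2)\rceil$. Then $\lambda_j\le\ell(C_2t_j)-\ell(C_2t_{j+J})$. This sum telescopes, so $\sum_j\lambda_j\le4RmJ$. Also $\sum_j\sqrt{t_j/\Lambda}\le5R$. Hence
\begin{equation}\label{eq:C4}
\sum_j\Delta_j\le C_4R,\qquad C_4=10\sqrt{C_1}+8\sqrt N\,C_3\,mJ .
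\end{equation}
For $N=2$ we have $C_4=O(M^{7/2})$. In general $C_4\le\exp(O(MN\log N))$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sinkhorn}}

\begin{proof}
Put $\delta^n=u^{n+1}-u^n$ and $E_n=D(u^*)-D(u^n)$.

\emph{Length in $\Hil$.} By \eqref{eq:ascent}, \eqref{eq:q} and \eqref{eq:transform}, the $i$-th update increases $D$ by at least
\[
\frac\kappa2\int\big(2\Psi'(h_{u^{n,i}})-1\big)(\delta_i^n)^2\,d\rho=\frac\kappa2\|\delta^n_i\|^2_{L^2(\rho_i)} .
\]
The $i$-th component of $\nabla D$ vanishes at $u^{n,i}$. At $u^n$ it therefore has norm at most $\Lambda\sqrt N\|\delta^n\|$. Thus
\begin{equation}\label{eq:descent}
E_n-E_{n+1}\ge\frac\kappa2\|\delta^n\|^2,\qquad\|\nabla D(u^n)\|\le N\Lambda\|\delta^n\| .
\end{equation}
If $E_n=0$, then $\|\delta^n\|=0$. Otherwise $t_{j+1}<E_n\le t_j$ for some $j$. Proposition \ref{prop:KL} then gives $t_j/2\le N\Lambda\Delta_j\|\delta^n\|$, and hence
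\[
\|\delta^n\|\le\frac{2N\Lambda\Delta_j}{t_j}\|\delta^n\|^2\le4NM\Delta_j\,\frac{E_n-E_{n+1}}{t_j}.
\]
The indices $n$ belonging to a given $j$ are consecutive, and their decrements $E_n-E_{n+1}$ add up to at most $t_j$. By \eqref{eq:C4},
\begin{equation}\label{eq:length}
\sum_n\|\delta^n\|\le4NMC_4R .
\end{equation}

\emph{Length in the uniform norm.} Admissibility gives $|\delta_i^0|\le2R$. Let $n\ge1$. Both $u^{n,i}$ and $u^{n-1,i}$ satisfy the $i$-th marginal equation at every $x_i$. Subtracting the two equations, with $w=q(h_{u^{n,i}},h_{u^{n-1,i}})$, gives
\[
\int w\,\Big(\sum_{j\le i}\delta_j^n+\sum_{j>i}\delta_j^{n-1}\Big)\,d\rho_{-i}=0 .
\]
Here $0\le w\le\Lambda$ and $\int w\,d\rho_{-i}\ge\kappa$. Hence $\sup|\delta_i^n|\le M\sqrt N(\|\delta^n\|+\|\delta^{n-1}\|)$, and \eqref{eq:length} proves the first estimate of the theorem. In particular, $u^n$ and all the $u^{n,i}$ converge uniformly to the same tuple. This tuple satisfies every marginal equation at every point, so it is optimal. This is part 1.

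\emph{Plans.} By \eqref{eq:descent}, $\res(u^n)\le\sqrt N\|\nabla D(u^n)\|\le N^{3/2}\Lambda\|\delta^n\|$. Theorem \ref{thm:stability}, \eqref{eq:length} and $\Lambda R\le M$ now give
\[
\sum_n\|\gamma_n-\gamma^*\|_{\TV}\le K\sum_n\res(u^n)\le4N^{5/2}KM^2C_4 .
\]
These constants satisfy \eqref{eq:C}. Part 2 and the bound for averages in part 3 follow at once.

Finally let $N=2$. After any update, one marginal is exact. The next update changes the density by a function of constant sign on each fiber. It therefore moves the plan, in total variation, by exactly the error of the marginal being corrected. The error it creates in the other marginal is at most this amount. Thus $\res(u^n)$ is nonincreasing for $n\ge1$. Since $K\sum_n\res(u^n)\le C$, we get $K\res(u^n)\le C/n$ and $\res(u^n)=o(1/n)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sharpsink}}

\begin{proof}
(a) Since $\sum_{m\ge1}m(\omega_m-\omega_{m+1})=\sum_m\omega_m<\infty$, we can choose $\theta>0$ so that the numbers
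\[
\beta_k=8\theta\sum_{m\ge1}(\omega_m-\omega_{m+1})\,2^{-k/m},\qquad k\ge0,
\]
have sum at most $1$. They satisfy $\beta_{2n}\ge2\theta\omega_n$. The ratios $\beta_k/\beta_{k+1}$ lie in $[1,2]$, and they are nonincreasing by Cauchy--Schwarz.

Let $s_k=\sum_{j>k}\beta_j$. Define a continuous function $g$ that vanishes on $(-\infty,0]$, satisfies $g(s_k)=\beta_k$, is affine between consecutive $s_k$, and has slope $1$ after $s_0$. Its slope on $[s_{k+1},s_k]$ is $\beta_k/\beta_{k+1}-1$. So its right derivative is the distribution function of a probability measure on $[0,1]$. Hence there is a Borel function $\xi:\mathbb T=\R/\Z\to[0,1]$ with $g(s)=\int_{\mathbb T}(s-\xi(t))_+\,dt$.

Give $X_1=X_2=\{1,2\}\times\mathbb T$ the uniform probability measure. For a triple $(p,r,s)$ of real numbers, define $h$ on the four blocks by
\[
1+h\big((i,t),(j,t')\big)=\begin{pmatrix}p&s-\xi(t-t')\\ p+r-s-5&r\end{pmatrix}_{ij}.
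\]
This family is preserved by adding potentials that are constant on each circle. Let $h^0$ correspond to $(2,2-\beta_0,s_0)$, and put $c=1-h^0\in[0,5]$. The first update does not use $u_1^0$. So starting from $u^0=0$ gives the same later iterates as starting from $(1,0)$, for which $h_u=h^0$.

Suppose $p,r\in[0,2]$ and $s\ge0$. The lower left block then carries no mass. The first marginal is exact if $p+g(s)=r=2$, and the second is exact if $p=r+g(s)=2$. By uniqueness of the transforms, one sweep acts as
\[
(2,\,2-\beta_k,\,s_k)\ \longmapsto\ (2-\beta_{k+1},\,2,\,s_{k+1})\ \longmapsto\ (2,\,2-\beta_{k+2},\,s_{k+2}).
\]
The triple $(2,2,0)$ is optimal. Each block has measure $1/4$, so for $n\ge1$,
\[
\|\gamma_n-\gamma^*\|_{\TV}=\tfrac14\big(\beta_{2n}+g(s_{2n})\big)=\beta_{2n}/2\ge\theta\omega_n .
\]

(b) Take the problem \eqref{eq:design} and the signed measure $\sigma$ from the proof of Proposition \ref{prop:sharpstab}(b). Let $u^0=u^*+a$, where
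\[
a_2(y_k^+)=a_3(z_k^+)=2^{-k}\quad(0\le k<m),\qquad a_1(x_k^+)=-2^{1-k}\quad(1\le k<m),
\]
and $a=0$ at all other points. This tuple is admissible. On $S$, the function $\op a$ equals $2^{1-m}$ at two triples and vanishes at the others. Off $S$, we have $h^*+\op a<-1$. Therefore $E_0\le4^{1-m}$.

Consider the linear functional
\[
\mathcal L(b)=\int\op b\,d\sigma=b_2(y_0^+)+b_3(z_0^+)-b_2(y_0^-)-b_3(z_0^-).
\]
We have $\mathcal L(a)=2$. Every point has marginal mass at least $1/(5m)$, so $\mathcal L(b)^2\le20m\|b\|^2$. By \eqref{eq:descent} with $\kappa=1/(4R)$ and Cauchy--Schwarz, $\|u^n-u^0\|^2\le8RnE_0$. It follows that
\[
\mathcal L(u^n-u^*)\ge1\qquad\text{whenever}\qquad 0\le n\le\frac{4^m}{640\,mR}.
\]
For such $n$, the bound $\|\sigma\|_{\TV}\le6\cdot2^m$ gives a point $x\in S$ with $|\op(u^n-u^*)(x)|\ge2^{-m}/6$. At this point $\alpha(x)\ge\gamma(\{x\})\ge1/(5m^2)\ge2^{-m}/6$. So the densities of $\gamma_n$ and $\gamma^*$ differ at $x$ by at least $2^{-m}/6$. Since $\rho(\{x\})\ge(5m)^{-3}$,
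\[
\sum_n\|\gamma_n-\gamma^*\|_{\TV}\ge\frac{4^m}{640\,mR}\cdot\frac{2^{-m}}{6\,(5m)^3}.
\]
As $R=(N+1)(25m+4)$, this is at least $\theta_N2^mm^{-5}$. The matching upper bound is Theorem \ref{thm:sinkhorn} with $M=4(N+1)L$.
\end{proof}

\end{document}
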